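# ShadowDial: Constant-Factor Optimal Risk for Gaussian Sequential Search with Tunable Evaluation Fidelity

Claude

*Autonomous unpublished manuscript*

## Abstract

A model cascade must decide which model to query, how carefully to judge its answer, and when to stop. Huang, Liu and Shan formalized this as search over independent Gaussian arms, each probed at most once at a chosen fidelity, and proposed an index rule as the optimal oracle policy. We study the *risk* of a policy: its expected probing cost plus its expected shortfall from the best arm. We show that the index rule can exceed the optimal risk by an unbounded factor, as can every policy that fixes its fidelities in advance. We then give `ShadowDial`, a policy for known Gaussian parameters whose risk is within a universal, though very large, constant factor of the fully adaptive optimum. The constant does not depend on the number of arms, the means, the variances, the costs or the noise curves. The Gaussian assumption cannot simply be dropped. With $K$ independent finitely supported arms and two fidelities, no polynomial-time policy achieves a factor $2^{(\log K)^{1-\varepsilon}}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

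## 1 Introduction

A cascade of language models pays both to generate answers and to judge them. Repeated judging makes a score more reliable, at a price. Huang, Liu and Shan [1] model this as *sequential search with tunable fidelity*. Each arm has a Gaussian quality and can be probed once, and the searcher chooses the noise level of that probe. The basic question, which also determines the benchmark for learning, is how to search when the parameters are known.

We measure a policy by its *risk*, the amount by which its net utility falls below the expected best quality. Risk and net utility have the same optimal policies, but they behave differently under approximation. If every model scores between 0.90 and 0.95 and probes are cheap, returning an arbitrary answer earns almost 95% of the optimal utility. A guarantee on risk concerns only the part of the utility that is at stake, and it is unchanged when all scores are shifted.

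Three features make such a guarantee difficult. **First**, a fidelity choice is irreversible: a cheap probe gives up the chance to judge that arm well. **Second**, the right fidelity depends on whether the arm will be in a close race with arms not yet probed. **Third**, the optimal risk can be dominated by very rare events, so no event can be ignored merely because it is unlikely.

Our contributions are as follows.

- **Natural rules fail.** The index rule of [1] is not optimal, and its risk ratio is unbounded on two identical Gaussian arms. Fixing fidelities in advance also has an unbounded ratio (Proposition 4.1).
- **A constant factor for every Gaussian instance.** For independent Gaussian arms with known parameters, finite fidelity menus and positive costs, `ShadowDial` has risk at most a universal constant times the optimum. It uses only one-dimensional computations (Theorem 6.4).
- **Hardness beyond Gaussian models.** For finitely supported qualities and signals, the problem is as hard to approximate as Red-Blue Set Cover, even with two fidelities and a shared evaluation cost (Theorem 4.2).

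To our knowledge, this is the first risk guarantee for tunable-fidelity search that is uniform over Gaussian instances.

## 2 Related Work

**Sequential search with a choice of inspection.** Weitzman's rule [2] is optimal when each box has one inspection mode. A choice of modes gives a bandit superprocess, where index rules need extra conditions [3]. Optional inspection is already NP-hard, and it admits approximation schemes [4, 5]. Richer models have approximation algorithms based on committing to local decisions or on prophet inequalities [6–8]. Those objectives include the value of the selected item, so their ratios do not transfer to risk.

**Bayesian selection.** Sampling cost plus opportunity cost is a standard objective in ranking and selection [9, 10], and budgeted variants admit constant-factor utility guarantees [11]. Sequential procedures in that literature may sample an arm again. Here each arm is probed once.

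**Stochastic querying.** Al-Thani and Nagarajan [12] identify an approximate minimizer at constant-factor optimal cost using exact queries. Our search stages use the geometric-budget analysis familiar from that work and from stochastic covering [13]. Our lower bound starts by revealing the other arms to each arm, in the spirit of clairvoyant bounds [14].

**LLM cascades.** Recent work treats contextual Pandora cascades [15] and search with a costly final verifier [16]. The model studied here is that of [1].

## 3 Problem Formulation

**Observation model.** There are $K\ge2$ arms with independent qualities $Q_i\sim\mathcal N(\mu_i,\kappa_i^2)$, where $\kappa_i>0$. Arm $i$ has a finite nonempty menu $\mathcal A_i$ of fidelities. A probe at $\alpha\in\mathcal A_i$ costs $c_{i\alpha}>0$, including generation. It returns $Q_i$ plus independent $\mathcal N(0,\sigma_{i\alpha}^2)$ noise. Let $c_{\min}$ be the smallest cost and $m=\sum_i|\mathcal A_i|$.

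**Policies.** A policy adaptively probes arms, each at most once, and selects a probed arm $I$. Its net utility is $\mathbb E[Q_I-\mathrm{cost}]$. The quality weight of [1] is absorbed into the units.

**Definition 3.1 (Risk).** Let $R(\pi)=\mathbb E[\max_iQ_i-Q_I+\mathrm{cost}]$ and $R^*=\min_\pi R(\pi)$.

Every policy probes at least once, so $R^*\ge c_{\min}$.

**Scores and shadow values.** The posterior mean after a probe, called its *score*, is
$$X_i=\mu_i+s_{i\alpha}Z_i,\qquad s_{i\alpha}=\kappa_i^2/\sqrt{\kappa_i^2+\sigma_{i\alpha}^2},$$
where $Z_i$ is the standardized observation. Whatever fidelity is chosen, $Z_i$ is standard normal and independent of the past. We may therefore draw $Z_1,\dots,Z_K$ independently in advance and run *all* policies on the same draw.

Define the *shadow value* $V_i=\mu_i+\kappa_iZ_i$, and let $M=\max_iV_i$ and $M_{-j}=\max_{i\ne j}V_i$. Since $V$ and $Q$ have the same law,
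$$R(\pi)=\mathbb E[M-X_I+\mathrm{cost}],\qquad X_i=V_i-\delta_{i\alpha}Z_i,\qquad \delta_{i\alpha}=\kappa_i-s_{i\alpha}.\tag{1}$$
Thus every probe reveals the shadow value exactly. Fidelity affects only the cost and the payoff from selecting that arm. We write $\delta_i$ when the fidelity is understood.

The posterior variance $\tau_{i\alpha}^2=\kappa_i^2-s_{i\alpha}^2$ satisfies $\kappa_i\delta_{i\alpha}\le\tau_{i\alpha}^2\le2\kappa_i\delta_{i\alpha}$. A fidelity is *more precise* if its $\tau$ is smaller.

**Single-arm prices.** Against a known competing value $y$, define
$$D_{j\alpha}(y)=\mathbb E(V_j-y)^+-\mathbb E(X_j-y)^+,\qquad a_{j\alpha}(y)=c_{j\alpha}+D_{j\alpha}(y).$$
Skipping an arm is the action $\varnothing$, with cost $0$ and score $-\infty$. It counts as the least precise action. Let $w_j(y)$ be the minimum of $a_{j\alpha}(y)$ over $\mathcal A_j\cup\{\varnothing\}$.

**Notation.** Put $u_j(y)=(y-\mu_j)/\kappa_j$ and $p_j(y)=\Pr(V_j>y)$. For a set $S$ of arms, $V_S$ and $X_S$ denote maxima over $S$, with $\max\emptyset=-\infty$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$, and $\psi(u)=\mathbb E(Z-u)^+$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants only.

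## 4 Limits of Index-Based Policies

The rule of [1, Theorem 4.1] chooses the fidelity that maximizes the one-step gain over the best score so far. Before the first probe that baseline is $-\infty$, which we read as a limit.

**Proposition 4.1 (Unbounded Ratios).**

(i) *There are instances with two identical Gaussian arms and two fidelities on which this rule has risk above $0.07$ while $R^*$ is arbitrarily small.*

(ii) *For every $C$, there is a two-arm Gaussian instance on which every policy that fixes its fidelities before observing anything has risk above $CR^*$.*

Part (i) shows that [1, Theorem 4.1] is incorrect as stated. Weitzman's theorem requires one prize distribution per box, whereas here the distribution changes with the chosen fidelity. For general signals, no efficient rule can repair this.

**Theorem 4.2 (Hardness for General Signals).** *Allow independent finitely supported qualities and signals, with rational data written in binary. For every $\varepsilon\in(0,1)$, no randomized polynomial-time policy has risk at most $2^{(\log K)^{1-\varepsilon}}R^*$ on all instances unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds with arm-specific generation costs and two shared fidelities, one reporting the quality and the other rounding it.*

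Both proofs are in Appendix E.

## 5 `ShadowDial` for Gaussian Search

The policy maintains the unprobed set $U$, the largest observed shadow value $z$, and a budget $B$. Both $U$ and $z$ are updated after each probe. All other stage parameters are computed when the stage begins. Ties are broken by a fixed order, and $\eta=1/2601$.

> **Algorithm 1: `ShadowDial`**
>
> Start with $U=[K]$, $z=-\infty$ and $B=c_{\min}$.
>
> While $U\neq\emptyset$, run a *favorite stage* if a favorite exists, and a *search stage* otherwise. If $U$ becomes empty, select the largest score.
>
> A stage may end the round by calling **Finish**$(\zeta)$. This applies to each $j\in U$ an action attaining $w_j(\zeta)$, and then selects the largest score.

An arm $i\in U$ is a *favorite* if
$$\min_{\alpha\in\mathcal A_i} c_{i\alpha}\le\kappa_i,\qquad z\le\mu_i-2\kappa_i,\qquad \sum_{j\in U\setminus\{i\}}p_j(\mu_i-2\kappa_i)\le\tfrac1{16}.$$

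### 5.1 Search stage

This stage matches fidelity to the competition that is still to come. Let $\theta$ solve $\sum_{j\in U}p_j(\theta)=1/8$. Since $\bar\Phi(1)>1/8$, every $j\in U$ has $u_j(\theta)\ge1$.

A fidelity $\alpha\in\mathcal A_j$ is *admissible* if $\delta_{j\alpha}u_j(\theta)\le2B$. Arm $j\in U$ is *eligible* if some admissible fidelity costs at most $(2B/\eta)\,p_j(\theta-B)$.

1. While $z<\theta-B$ and an eligible arm remains, probe it at such a fidelity.
2. If $z\ge\theta-B$, call Finish$(\max(z,\theta))$. Otherwise multiply $B$ by $1+\eta/4$.

### 5.2 Favorite stage

A favorite $i$ will probably win. We can protect against an upset either by judging it precisely or by checking its rivals first. This stage compares the two prices.

Let $F=U\setminus\{i\}$, and let $q$ be the smallest $y\ge z$ with $\sum_{j\in F}p_j(y)\le1/8$. It is finite because $K\ge2$. Put
$$u=\frac{\mu_i-q}{\kappa_i}\ge2,\qquad\lambda=\frac{u+2}{\kappa_i},\qquad u_j=u_j(q)\ge1\quad(j\in F).$$
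Call $j\in F$ *narrow* if $u_j/\kappa_j\ge2\lambda$, and *wide* otherwise. Define
$$b_j=\min_{\beta\in\mathcal A_j}\mathbb E\,a_{j\beta}(\max(q,V_i)),\qquad d_j(\alpha)=\mathbb E[D_{i\alpha}(V_j);\,V_j>q],$$
and let $\beta_j$ attain $b_j$. These are the prices of probing $j$ before the favorite and of postponing it. Choose $\alpha^\circ\in\mathcal A_i$ to minimize
$$\Psi(\alpha)=c_{i\alpha}+D_{i\alpha}(q)+\sum_{j\text{ wide}}\min(b_j,d_j(\alpha)).$$
Let $A$ consist of the wide arms with $b_j<d_j(\alpha^\circ)$ and $\tau_{j\beta_j}<\tau_{i\alpha^\circ}$. Call the stage *coarse* if $\delta_{i\alpha^\circ}\ge\kappa_i/(u+2)^2$.

1. Probe each $j\in A$ at $\beta_j$, and set $Y=\max(q,X_A)$.
2. Probe $i$ at the more precise of $\alpha^\circ$ and an action attaining $w_i(Y)$.
3. If $V_i>q$ or the stage is coarse, call Finish$(\max(q,\min(V_i,\mu_i)))$.

## 6 Theoretical Analysis

**Analysis roadmap.** We split the optimal risk into nonnegative shares, one per arm (Lemma 6.1). We split the risk of `ShadowDial` into charges, one per stage. We then bound the charges of search stages (Lemma 6.2) and of favorite stages (Lemma 6.3).

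### 6.1 Shares and charges

Fix a deterministic optimal policy $\pi^*$ obtained by backward induction, and let $I^*$ be the arm it selects. Its action $\alpha_j^*\in\mathcal A_j\cup\{\varnothing\}$ on arm $j$ does not depend on $Z_j$. The *share* of arm $j$ is
$$S_j=a_{j\alpha_j^*}(M_{-j})\ \ge\ w_j(M_{-j})\ \ge\ 0.$$
Call $j$ *exposed* if $\min_{\alpha\in\mathcal A_j} c_{j\alpha}>\kappa_j$ or $M_{-j}>\mu_j-2\kappa_j$. Using the fidelities of $\pi^*$, define
$$\Xi=\mathrm{cost}(\pi^*)+(M-V_{I^*})+\delta_{I^*}Z_{I^*}^+\mathbf 1\{I^*\text{ exposed}\}.$$

**Lemma 6.1 (Shares).** *We have $\mathbb E\sum_jS_j\le2R^*$ and $\mathbb E\,\Xi\lesssim R^*$.*

The proof is in Appendix B.

For `ShadowDial`, let $x$ be the largest observed score and let $\Delta=(z-x)^+$, with $\Delta=0$ before the first probe. We assign charges as follows.

- A stage that does not call Finish is charged its probing cost plus the change in $\Delta$.
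- A stage that calls Finish is charged its probing cost, including that of Finish, plus $M-X_I-\Delta$. Here $\Delta$ is taken at the start of the stage.

If the round ends without Finish, then $M-X_I\le\Delta$. Hence, by (1), the risk is at most the expected total charge. At most $K+1$ stages have nonzero charge, so expectations can be summed stage by stage.

### 6.2 Risk bound

**Lemma 6.2 (Search Stages).** *The search stages have expected total charge $\lesssim R^*$. Their expected number is $O(\log(2R^*/c_{\min}))$.*

**Lemma 6.3 (Favorite Stages).** *Let*
$$\Gamma_i=S_i+\sum_{j\ne i}S_j\mathbf 1\{V_i=M_{-j}\}.$$
*Given the history $\mathcal H$ at the start of a stage with favorite $i$, the expected charge of that stage is $\lesssim\mathbb E[\Gamma_i\mid\mathcal H]$.*

The proofs are in Appendices C and D.

**Theorem 6.4 (Constant-Factor Risk).** *There is a universal constant $C$ such that, on every instance of the Gaussian model of Section 3,*
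$$R(\texttt{ShadowDial})\le C\,R^*.$$
*The policy runs $K+O(\log(2R^*/c_{\min}))$ stages in expectation. Each stage evaluates $O(Km)$ one-dimensional Gaussian integrals and solves at most one monotone scalar equation.*

*Proof.* A favorite is probed during its stage, so each arm is the favorite at most once. By Lemma 6.3 and $\Gamma_i\ge0$, the favorite stages have expected total charge $\lesssim\mathbb E\sum_i\Gamma_i$. Shadow values are almost surely distinct, so $\sum_i\Gamma_i=2\sum_jS_j$. Lemmas 6.1 and 6.2 now give the risk bound and the number of stages. The work per stage can be read from Section 5. ∎

The result extends to a compact fidelity range with continuous noise and continuous positive cost. For each cost limit $2^kc_{\min}$, keep each arm's least noisy affordable fidelity. By adding artificial noise, this finite menu simulates any policy at no more than twice its cost.

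**Corollary 6.5 (Unknown Parameters).** *Assume finite menus and, as in [1], means in $[0,1]$, known bounded costs, known $\kappa_i$, and known positive upper and lower bounds on all variances. Over $T$ independent rounds, a learner that knows neither the means nor the noise variances can achieve total risk at most $CTR^*+\tilde O(\mathrm{poly}(m)T^{2/3})$. The second term depends on the assumed bounds.*

*Proof.* Spend $\lceil T^{2/3}\rceil$ rounds on each arm–fidelity pair. With probability at least $1-1/T$, clipped empirical estimates of all parameters have error $\epsilon=\tilde O(T^{-1/3})$. Afterwards run `ShadowDial` for the estimated model.

The true and estimated joint laws of the qualities and all potential observations have Hellinger distance $O(\epsilon\sqrt m)$. Under either law, the loss plus cost of any policy has second moment at most $\mathrm{poly}(m)$. By Cauchy–Schwarz, the risk of every policy differs between the two models by at most $\mathrm{poly}(m)\epsilon$. Apply Theorem 6.4 to the estimated model. ∎

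**Discussion and limitations.** The constant produced by the proof is enormous. Theorem 6.4 rules out any growth of the ratio with the instance, but it is not a useful numerical bound, and we report no experiments. Its operation count treats one-dimensional integration and root-finding as primitives. Independence across arms is used throughout. Theorem 4.2 uses exponentially small costs.

## 7 Conclusion

Tunable fidelity breaks Weitzman's rule, and for general signals it makes the optimal risk hard to approximate. For independent Gaussian arms with known parameters, one-dimensional computations suffice to come within a universal factor of the optimum. It remains open whether the Gaussian problem admits a small constant or an approximation scheme.

## A Gaussian estimates

For $u>0$ and $t\ge0$ we use the standard bounds
$$u\bar\Phi(u)\le\varphi(u),\qquad\bar\Phi(u+t)\le e^{-ut}\bar\Phi(u),\qquad\frac{\bar\Phi(u)}{u+2}\le\psi(u)\le\frac{\bar\Phi(u)}u.\tag{2}$$
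The lower bound on $\psi=\varphi-u\bar\Phi$ follows from $\varphi(u)/\bar\Phi(u)\ge(3u+\sqrt{u^2+8})/4$ [17].

**Lemma A.1 (Single Arm).** *Fix an arm and a probe, omit their subscripts, and let $u=(y-\mu)/\kappa$.*

(a) *$D(y)$ is nonincreasing in $|y-\mu|$, nondecreasing in $\tau$, and at most $\min(\kappa,D_\varnothing(y))$. Every $a_\alpha$, including $a_\varnothing$, is nonincreasing on $[\mu,\infty)$, and so is $w$.*

(b) *$|D'(y)|\le\frac{|u|+2}{\kappa}D(y)$. This also holds for $D_\varnothing$ when $y>\mu$.*

(c) *$D(y)\ge e^{-2}\min\{\delta,\kappa/(|u|+2)^2\}\,\varphi(u)$.*

(d) *If $|u|\ge1$, the density of $X$ at $y$ is at most that of $V$.*

*Proof.* Let $x=|y-\mu|$. Differentiating $\mathbb E(\mu+vZ-y)^+$ in $v$ gives
$$D(y)=\int_s^\kappa\varphi(x/v)\,dv.$$
For $y\ge\mu$, the same formula with $s=0$ gives $D_\varnothing(y)$. Together with the definition of $D$, this proves (a).

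When $D>0$, the ratio $|D'|/D$ is a weighted average of $x/v^2$ over $[s,\kappa]$. Extending the range to $(0,\kappa]$ can only increase this average. The extended average is $\bar\Phi(|u|)/(\kappa\psi(|u|))$ for $x>0$, so (2) gives (b).

Let $t$ be the minimum in (c), so that $t\le\kappa/4$. For $v\in[\kappa-t,\kappa]$ we have $x^2/v^2-u^2\le4u^2t/\kappa\le4$. This gives (c).

Finally, $v^{-1}\varphi(x/v)$ increases in $v$ for $v\le x$, which gives (d). ∎

We also use the following consequence of (2). Suppose numbers $u_j\ge1$ satisfy $\sum_j\bar\Phi(u_j)\le1/8$ and $\delta_ju_j\le h$. Then
$$\mathbb E\max_j\delta_jZ_j^+\le h+h\sum_j\psi(u_j)\le\tfrac98h.\tag{3}$$
An empty maximum of such nonnegative terms is taken to be $0$.

**Lemma A.2 (Exchanging Residual Noise).** *If $i\ne j$ and $\tau_{j\beta}\ge\tau_{i\alpha}$, then for every $q$,*
$$\mathbb E[D_{i\alpha}(V_j);V_j>q]\le\mathbb E\,D_{j\beta}(\max(q,V_i))+p_j(q)D_{i\alpha}(q).$$

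*Proof.* By Lemma A.1(a), we may assume that both posterior variances equal $\tau^2$. Let $\varepsilon\sim\mathcal N(0,\tau^2)$ be independent of everything else, so that $X_j+\varepsilon$ has the law of $V_j$.

Put $g(y)=\mathbb E\max(X_i,y)$ and $\bar g(y)=\mathbb E\max(V_i,y)$. Then $g$ is nondecreasing, $\bar g(y)=\mathbb E g(y+\varepsilon)$, and $D_{i\alpha}=\bar g-g$. Considering $X_j>q$ and $X_j\le q$ separately gives
$$\mathbb E\,\bar g(\max(q,X_j))\le\mathbb E\,g(\max(q,X_j+\varepsilon))+D_{i\alpha}(q).$$
Consequently
$$\begin{aligned}\mathbb E D_{j\beta}(\max(q,V_i))&=\mathbb E\,\bar g(\max(q,V_j))-\mathbb E\,\bar g(\max(q,X_j))\\&\ge\mathbb E D_{i\alpha}(\max(q,V_j))-D_{i\alpha}(q).\end{aligned}$$
The last expression equals $\mathbb E[D_{i\alpha}(V_j);V_j>q]-p_j(q)D_{i\alpha}(q)$. ∎

**Lemma A.3 (Finishing).** *Suppose $\zeta\ge\mu_j$ for all $j\in U$. For every real $y$, Finish$(\zeta)$ satisfies*
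$$\mathbb E[\mathrm{cost}+\max(y,V_U)-\max(y,X_U)]\le(\zeta-y)^++\sum_{j\in U}w_j(\zeta).$$

*Proof.* Each difference $(V_j-\zeta)^+-(X_j-\zeta)^+$ is nonnegative, because $X_j>\zeta$ forces $Z_j>0$. For $y\ge\zeta$, the sum of these differences bounds $\max(y,V_U)-\max(y,X_U)$. Lowering $y$ below $\zeta$ adds at most $\zeta-y$. Take expectations. ∎

## B Proof of Lemma 6.1

In this section all costs, scores and fidelities are those of $\pi^*$, and $I=I^*$.

**The last term of (1) has the right sign.** Fix the history at which arm $j$ is probed. Let $\mathcal W(x)$ be the optimal continuation value after score $x$, and let $h(x)$ be the probability that $\pi^*$ then selects $j$. Using the continuation intended for $x$ when the score is $x'$ shows that
$$\mathcal W(x')\ge\mathcal W(x)+(x'-x)h(x).$$
Adding the symmetric inequality shows that $h$ is nondecreasing. Hence $\mathbb E[\delta_jZ_j\mathbf 1\{I=j\}]\ge0$. With $L=M-V_I$, equation (1) gives
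$$\mathbb E[\mathrm{cost}+L]\le\mathbb E[\mathrm{cost}+L+\delta_IZ_I]=R^*.\tag{4}$$

**Shares.** Define
$$\ell_j=(V_j-M_{-j})^+-(V_j-M_{-j})\mathbf 1\{I=j\},\qquad T_j=c_{j\alpha_j^*}+\ell_j+\delta_jZ_j\mathbf 1\{I=j\}.$$
We have $0\le\ell_j\le L$, and $\ell_j$ vanishes unless $j=I$ or $V_j=M$. Thus $\mathbb E\sum_jT_j\le R^*+\mathbb EL\le2R^*$. Moreover,
$$T_j\ge c_{j\alpha_j^*}+(V_j-M_{-j})^+-(X_j-M_{-j})^+.$$
Both $\alpha_j^*$ and $M_{-j}$ are functions of $Z_{-j}$, so $\mathbb E[T_j\mid Z_{-j}]\ge S_j$. This proves the first claim.

**Exposed arms.** Condition on a value of $Z_{-j}$ for which $j$ is probed and exposed. If $\min_\alpha c_{j\alpha}>\kappa_j$, then $\mathbb E\,\delta_jZ_j^+\le\kappa_j\le S_j$.

Otherwise $u=u_j(M_{-j})>-2$. On $\{I=j\}$ we have $\ell_j=\kappa_j(u-Z_j)^+$. Since $Z_j^-\le(u-Z_j)^++u^-$ and $\delta_j\le\kappa_j$,
$$\delta_jZ_j^+\mathbf 1\{I=j\}\le T_j+\delta_ju^-.$$
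The last term vanishes if $u\ge0$. If $-2<u<0$, it is $\lesssim S_j$ by Lemma A.1(c).

In both cases, $\mathb E[\delta_jZ_j^+\mathbf 1\{I=j\}\mid Z_{-j}]\lesssim\mathbb E[T_j\mid Z_{-j}]$. The right side is nonnegative for every $Z_{-j}$. Summing over $j$ and using (4) gives $\mathbb E\,\Xi\lesssim R^*$. ∎

## C Proof of Lemma 6.2

Given any history of `ShadowDial`, the $Z_j$ with $j\in U$ are independent standard normals.

**Charge of one stage.** A probe in step 1 succeeds, meaning $V_j\ge\theta-B$, with probability $p_j(\theta-B)$. At most one probe succeeds. The expected cost of step 1 is therefore at most $2B/\eta$.

The increase in $\Delta$ is at most the largest $\delta_jZ_j^+$ among eligible arms. By (3), its expectation is at most $3B$. If Finish$(\zeta)$ is called, then $\zeta-z\le B$ and
$$M-X_I\le\max(z,V_U)-\max(z,X_U)+\Delta,$$
where $z$, $U$ and $\Delta$ take their values at the call. By Lemma A.3, the expected charge is at most $O(B)$ plus the expectation of $\mathbf 1\{\text{Finish}\}\sum_{j\in U}w_j(\zeta)$.

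**Paying for Finish.** Condition on the history $\mathcal H$ at the call. For each $j\in U$ we have $\Pr(M_{-j}\le\zeta)\ge7/8$.

Let $j_0$ have the largest mean in $U$. If $j\neq j_0$, or if $z\ge\mu_j$, then also $\Pr(M_{-j}\ge\mu_j)\ge1/2$. By Lemma A.1(a), $S_j\ge w_j(\zeta)$ with probability at least $3/8$. In the remaining case, $j=j_0$ and $z<\mu_j$, so
$$w_j(\zeta)\le D_{j\varnothing}(\zeta)\le\kappa_j\le\zeta-\mu_j\le B.$$
Hence $\sum_{j\in U}w_j(\zeta)\le B+\frac83\mathbb E[\sum_jS_j\mid\mathcal H]$.

Let $B_k=c_{\min}(1+\eta/4)^k$, and let $\rho_k$ be the probability that a search stage with budget $B_k$ occurs. Finish is called at most once. By Lemma 6.1, the expected total charge of the search stages is therefore
$$\lesssim R^*+\sum_kB_k\rho_k.\tag{5}$$

**Probability of finishing.** Condition on the start of a search stage. If $z\ge\theta-B$, the stage finishes, so assume otherwise.

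There is no favorite. Each $j\in U$ is therefore exposed with probability at least $1-e^{-1/16}\ge1/17$, independently of $Z_j$. Let $N$ count the exposed arms in $U$ with $V_j>\theta$. Then $\mathbb EN\ge1/136$ and $\mathbb EN^2\le1/8+1/64$. The second-moment inequality gives $\Pr(N\ge1)\ge\eta$.

Suppose $N\ge1$ and $\Xi\le B$. Then $V_{I^*}>\theta-B>z$, so $I^*\in U$. This arm is exposed, because either it is counted by $N$ or $M_{-I^*}>\theta>\mu_{I^*}$. Its fidelity under $\pi^*$ is admissible:
$$\delta_{I^*}u_{I^*}(\theta)\le\delta_{I^*}Z_{I^*}+\delta_{I^*}B/\kappa_{I^*}\le2B.$$
Thus, within total cost $B$, the policy $\pi^*$ makes a successful admissible probe of an arm in $U$.

An admissible probe of an *ineligible* arm succeeds with probability at most $\eta/(2B)$ times its cost. The probability that $\pi^*$ has such a success within total cost $B$ is therefore at most $\eta/2$. If the successful arm is eligible, our stage finishes. Consequently
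$$\Pr(\text{Finish}\mid\text{history})\ge\eta/2-\Pr(\Xi>B\mid\text{history}).$$

**Summation.** It follows that $\rho_{k+1}\le(1-\eta/2)\rho_k+\Pr(\Xi>B_k)$. Since $(1+\eta/4)(1-\eta/2)\le1-\eta/4$, for every $n$ we obtain
$$\frac\eta4\sum_{k\le n}B_k\rho_k\le c_{\min}+\mathbb E\sum_{k:\,B_k<\Xi}B_{k+1}\lesssim c_{\min}+\mathbb E\,\Xi\lesssim R^*.$$
This bounds (5). It also gives $\rho_k\le\min(1,O(R^*/B_k))$, which bounds the expected number of stages. In particular, the policy stops almost surely. ∎

## D Proof of Lemma 6.3

All expectations are conditional on $\mathcal H$. Write $p_j=p_j(q)$, $\delta^\circ=\delta_{i\alpha^\circ}$, $D^\circ=D_{i\alpha^\circ}(q)$ and $P=\Pr(V_i\le q)=\bar\Phi(u)$. Define
$$W(y)=\sum_{j\in F}w_j(y),\qquad\Omega=\mathbb E[W(V_i);V_i>q].$$
We first show that the expected charge is
$$\lesssim\Psi(\alpha^\circ)+\mathbb E\,w_i(Y)+\Omega.\tag{6}$$
We then show that each of these three terms is $\lesssim\mathbb E\,\Gamma_i$.

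### D.1 Narrow and wide rivals

Lemma A.1(a,b) gives $D_{i\alpha^\circ}(q+t)\le e^{\lambda t}D^\circ$ for $t\ge0$. For narrow $j$, (2) shows that $V_j-q$, given that it is positive, is stochastically dominated by an exponential variable of rate $2\lambda$. Hence $d_j(\alpha^\circ)\le2p_jD^\circ$.

For wide $j\notin A$, either $d_j(\alpha^\circ)\le b_j$ or Lemma A.2 applies with $\beta=\beta_j$. In both cases,
$$d_j(\alpha^\circ)\le\min(b_j,d_j(\alpha^\circ))+p_jD^\circ.$$
Put $N=F\setminus A$. Since $\sum_jp_j\le1/8$,
$$c_{i\alpha^\circ}+\sum_{j\in A}b_j+\sum_{j\in N}d_j(\alpha^\circ)\le\Psi(\alpha^\circ).\tag{7}$$

Next let $j$ be wide, so that $\kappa_j>1/(2\lambda)$. On $[q,q+1/\lambda]$, the logarithmic slope of every $D_{j\beta}$ has absolute value at most $(u_j+4)/\kappa_j\le10\lambda$. Thus $a_{j\beta}\ge e^{-10}a_{j\beta}(q)$ on this interval, including for $\beta=\varnothing$. The interval contains $V_i$ with probability at least $\varphi(u)/(u+2)\ge P/2$. Therefore, for wide $j$,
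$$P\,a_{j\beta}(q)\lesssim\mathbb E[a_{j\beta}(V_i);V_i>q],\qquad P\,w_j(q)\lesssim\mathbb E[w_j(V_i);V_i>q].\tag{8}$$

### D.2 Upper bound on the charge

Let $M'=\max(q,V_i,V_F)\ge M$ and $T=\max(q,X_A,X_i,V_N)$. We pass from $M'$ to $T$ by replacing shadow values with scores, first for the arms of $A$ and then for $i$.

Replacing $j\in A$ loses $\mathbb E D_{j\beta_j}(Y_j)$, where $Y_j\ge\max(q,V_i)$ is the maximum of the other entries. By Lemma A.1(a), this loss plus the cost of probing $j$ is at most $b_j$.

Given the observations on $A$, the fidelity $\alpha$ of arm $i$ is fixed. Replacing $i$ then loses
$$\mathbb E\,D_{i\alpha}(\max(Y,V_N))\le D_{i\alpha}(Y)+\sum_{j\in N}d_j(\alpha).$$
This fidelity is at least as precise as both candidates in step 2, and it costs at most the sum of their costs. By (7),
$$\mathbb E[\text{cost of steps 1 and 2}+M'-T]\le\Psi(\alpha^\circ)+\mathbb E\,w_i(Y).\tag{9}$$
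It remains to bound the excess of the charge over the random variable in (9).

**Finish is not called.** In this case the stage is not coarse and $Z_i\le-u$. The increase in $\Delta$ is at most $\max_{j\in A}\delta_jZ_j^+$. Also $T-M'\le\delta^\circ|Z_i|$, because $X_j\le\max(q,V_j)$ for $j\in A$.

Each $j\in A$ is wide and has smaller posterior variance than $\alpha^\circ$. Hence
$$\delta_ju_j\le\tau_{j\beta_j}^2u_j/\kappa_j\le2\lambda\tau_{i\alpha^\circ}^2\le4(u+2)\delta^\circ\le8u\delta^\circ.$$
By (2), (3), independence and Lemma A.1(c), this case contributes an expected excess of at most
$$9u\delta^\circ P+\delta^\circ\varphi(u)\le10\,\delta^\circ\varphi(u)\lesssim D^\circ.$$

**Finish$(\zeta)$ is called.** Since $X_i\ge\min(V_i,\mu_i)$, the number $y=\max(q,X_A,X_i)$ is at least $\zeta$. The selected score is at least $\max(y,X_N)-(q-V_i)^+$. By Lemma A.3, the conditional expected excess is at most $W(\zeta)+(q-V_i)^+$.

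The event $\{V_i>q\}$ contributes at most $\Omega+W(\mu_i)/2\le3\Omega$. Here we used that $W$ is nonincreasing on $[q,\infty)$ and that $\Pr(q<V_i\le\mu_i)\ge1/4$.

The event $\{V_i\le q\}$ contributes only in a coarse stage, where it adds $PW(q)+\kappa_i\psi(u)$. By (8), the wide arms contribute $\lesssim\Omega$ to this. For narrow $j$, (2) gives $w_j(q)\le\kappa_j\psi(u_j)\le p_j/(2\lambda)$. What remains is at most
$$\frac{P}{16\lambda}+\kappa_i\psi(u)\lesssim\frac{\kappa_i\varphi(u)}{(u+2)^2}\lesssim D^\circ,$$
by coarseness and Lemma A.1(c). Since $D^\circ\le\Psi(\alpha^\circ)$, this proves (6).

### D.3 Lower bound on the shares

Let $E_0=\{V_F\le q\}$, and let $E_j=\{V_{F\setminus\{j\}}\le q\}$ for $j\in F$. Each of these events has probability at least $7/8$. Arms probed before this stage have shadow values at most $z\le q$.

**The term $\Omega$.** On $E_j\cap\{V_i>q\}$ we have $M_{-j}=V_i$ and $S_j\ge w_j(V_i)$. Hence $\Omega\le\frac87\mathbb E\,\Gamma_i$.

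**The term $\mathbb E\,w_i(Y)$.** By Lemma A.1(d),
$$\mathbb E\,w_i(Y)\le w_i(q)+\sum_{j\in A}\mathbb E[w_i(V_j);V_j>q].$$
The events $E_j\cap\{V_j>q\}$ are disjoint, and $M_{-i}=V_j$ on each of them. The sum is therefore at most $\frac87\mathbb ES_i$.

For $y\le\mu_i-\kappa_i$, the cheapest probe of $i$ is at least as good as skipping, since its cost is at most $\kappa_i\le\mathbb E(X_i-y)^+$. On this range $w_i$ is thus attained by a probe, and it is nondecreasing by Lemma A.1(a). Moreover,
$$\Pr(q\le M_{-i}\le\mu_i-2\kappa_i)\ge1/20.$$
If $q=z$, this follows from $E_0$. Otherwise $\sum_jp_j=1/8$, and the probability is at least $1-e^{-1/8}-1/16$. It follows that $w_i(q)\le20\,\mathbb ES_i$.

**The term $\Psi(\alpha^\circ)$.** Let
$$\Psi_0=\min_{\alpha\in\mathcal A_i}\Big[c_{i\alpha}+\sum_{j\text{ wide}}\min(b_j,d_j(\alpha))\Big].$$
Taking the more precise of the probes attaining $\Psi_0$ and $w_i(q)$ shows that $\Psi(\alpha^\circ)\le\Psi_0+w_i(q)$. It remains to bound $\Psi_0$.

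For $j\in F$, run $\pi^*$ from its start until it probes $i$, probes $j$, or stops. Call $j$ *early* if the second of these happens first. This event depends on neither $Z_i$ nor $Z_j$. If $j$ is early, the partial run determines $\alpha_j^*$. If not, it determines $\alpha_i^*$.

Integrating out $Z_j$ on the disjoint events $E_j\cap\{V_j>q\}$ gives
$$\mathbb ES_i\ge\mathbb E[S_i;E_0]+\sum_{j\in F}\mathbb E[d_j(\alpha_i^*);\,E_j,\ j\text{ not early}].$$
For wide $j$, integrating out $Z_i$ and using (8) gives
$$\mathbb E[S_j;V_i=M_{-j}]\gtrsim b_j\Pr(E_j,\ j\text{ early}).$$
Since $E_0\subseteq E_j$, these inequalities combine to
$$\mathbb E\,\Gamma_i\gtrsim\mathbb E\Big[S_i+\sum_{j\text{ wide}}\min(b_j,d_j(\alpha_i^*));\ E_0\Big].$$
If $\alpha_i^*\ne\varnothing$, the integrand is at least $\Psi_0$. If $\alpha_i^*=\varnothing$, then on $E_0$ we have $S_i\ge\mu_i-q\ge2\kappa_i$. This is again at least $\Psi_0$, because the cheapest probe gives $\Psi_0\le\kappa_i+\kappa_i\sum_jp_j$. Thus $\Psi_0\lesssim\mathbb E\,\Gamma_i$. ∎

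## E Proofs for Section 4

### E.1 Proof of Proposition 4.1

(i) Take two $\mathcal N(0,1)$ arms. Low fidelity has noise variance $1$ and cost $c$. High fidelity has noise variance $c^2$ and cost $2c$. Probing both arms at high fidelity has risk $O(c)$.

As the baseline $z$ tends to $-\infty$, the one-step gain is $-z-c_{i\alpha}+o(1)$. The index rule therefore makes its first probe at low fidelity, and that score has variance $1/2$. Even if the other quality is revealed for free, the risk is at least $(\sqrt2-\sqrt{3/2})/\sqrt{2\pi}>0.07$.

(ii) Arm 1 is $\mathcal N(0,1)$ and has an exact probe of cost $t^4$. Arm 2 is $\mathcal N(0,t^2)$. It has a probe of noise variance $t^2$ and cost $t^4$, and an exact probe of cost $t^{5/2}$.

Committing to the noisy probe loses at least $(\sqrt{1+t^2}-\sqrt{1+t^2/2})/\sqrt{2\pi}\gtrsim t^2$. Committing to the exact probe either costs at least $t^{5/2}/10$, or selects arm 1 with probability at least $0.9$. The latter loses at least $0.1$, since $\Pr(Q_2-Q_1>1/2)\ge0.3$.

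An adaptive policy probes arm 1 first and uses the exact probe of arm 2 only if $|Q_1|\le t^{3/4}$. Otherwise it uses the noisy probe and selects by the sign of $Q_1$. Its cost is $O(t^{13/4})$, and its loss is at most $\mathbb E[|Q_2|;|Q_2|>t^{3/4}]=o(t^4)$. Let $t\to0$. ∎

### E.2 Proof of Theorem 4.2

We reduce from the following problem. Given nonempty families $\mathcal S_1,\dots,\mathcal S_n$ of subsets of $[r]$, choose one member of each family to minimize the size of their union. This is Red-Blue Set Cover, with $\mathcal S_b$ listing the red parts of the sets that contain blue element $b$. For every fixed $\varepsilon>0$, it is NP-hard to approximate within $2^{(\log N)^{1-\varepsilon}}$ on inputs of size $N$ [18, 19]. Assume $\mathrm{OPT}\ge1$.

**Construction.** Create a *key* arm for each element of $[r]$, one *blocker* arm, and an *option* arm $(b,S)$ for each $S\in\mathcal S_b$. Choose well-separated multiples of three $0=y_0<y_1<\dots<y_n$. The *typical* value is $y_b$ for option $(b,S)$, and $0$ for the other arms.

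A *lock* consists of an option arm, a guard arm and a level. Levels are distinct multiples of three. Option $(b,S)$ receives the following locks.

- For each $e\in S$, a lock guarded by key $e$, at a level in $(y_{b-1},y_b)$.
- If $b\ge2$, a lock guarded by the blocker, at a level in $(y_{b-2},y_{b-1})$.

For a lock at level $\ell$, the guard takes value $\ell$ with probability $p$, and the option takes each value $\ell\pm1$ with probability $p/2$. Each option is also $0$ with probability $p$. All remaining mass is on the typical values. Choose $p\le1/2$ inverse polynomial, and so small that some arm is atypical with probability at most $1/(2Kr)$.

Low fidelity reports the nearest multiple of three, and high fidelity reports the quality. Put $c=p^K/r$. Generation costs $c$ for a key, $rc$ for the blocker and $c/K$ for an option. Evaluation costs $c/K$ at low fidelity and $rc$ at high fidelity.

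**From a solution to a policy.** At low fidelity, probe the keys in an optimal union and then the chosen options in the order $b=1,\dots,n$. If all reports are typical, select the last option, whose value $y_n$ is the largest possible. At the first atypical report, probe all remaining arms at high fidelity.

The only quality that can then be unknown belongs to an option found at one of its lock levels $\ell$. If the guard is a key, that key was typical, so no other arm has a value in $[\ell-1,\ell+1]$. If the guard is the blocker, the previous option exceeds $\ell+1$. In both cases a best arm is identified. Hence
$$R^*\le c\,\mathrm{OPT}+2c+\frac{2Krc}{2Kr}\le4c\,\mathrm{OPT}.$$

**From a policy to a solution.** Fix the policy's coins and run it on typical reports. This run occurs with probability at least $1/2$. Call it *bad* if any of the following holds.

1. It uses high fidelity or probes the blocker.
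2. It never probes an option with $b=n$.
3. It probes an option at low fidelity while, for one of that option's locks, the guard is unprobed and all earlier reports are below the level.

In the first two cases the risk is at least $rc/2$. In the third, consider the event that the earlier arms are typical, the option and its guard are at the lock's level, and all other arms are $0$. This event has probability at least $p^K$. On it, the policy never learns whether the option is above or below its guard, so it loses at least $1/2$ in expectation. The risk is again at least $p^K/2=rc/2$.

In a run that is not bad, the blocker's locks force the largest report to pass through $y_1,\dots,y_n$ in order. When an option first attains $y_b$, all its keys have already been probed. The probed keys therefore contain a feasible union, and the risk is at least $c/2$ times their number.

Output that union, or an arbitrary feasible union if the run is bad. Its size is at most $2/c$ times the risk conditional on the coins. A policy with risk at most $aR^*$ thus yields a union of expected size at most $8a\,\mathrm{OPT}$. Since $K$ is polynomially bounded in $N$, Markov's inequality and the cited hardness, applied with $\varepsilon/2$, complete the proof. ∎
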